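# Nearly Instance-Optimal Private Matrix Completion for Well-Connected Observation Patterns at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the pattern of observed entries determines the cost of user-level joint differential privacy in rank-$r$ matrix completion with Gaussian noise. To a matrix and a deterministic pattern we attach an explicit private analogue of the Cramér–Rao bound. For sufficiently small noise, $\epsilon\le1$ and polynomially small $\delta$, it bounds the local minimax error from below, up to a constant, whenever each user's ratings determine her embedding given the item embeddings. One mechanism attains the bound up to a polylogarithmic factor, outside an event of small probability, for almost every matrix and every pattern satisfying a spectral connectivity condition. It needs the rank, the noise level, and bounds on the incoherence and singular values. It hides the pattern as well as the ratings, whereas the lower bound allows the pattern to be public. As a consequence, two patterns on $n$ items with nearly the same Fisher information can have optimal private errors that differ by a factor $\widetilde\Omega(\sqrt n)$.

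## 1 INTRODUCTION

A recommendation system observes some entries of an $m\times n$ rating matrix of rank $r$ and predicts the others. Joint differential privacy (joint DP) requires that the predictions sent to all other users reveal little about any one user (Kearns et al., 2014). Jain et al. (2018), Chien et al. (2021) and Wang, Zhao and Kolar (2023) proved successively stronger recovery guarantees under this constraint. All three assume that the entries are sampled uniformly.

Actual patterns have rare items, prolific users and communities. Wang, Zhao and Kolar close their paper by asking how the observation model affects the trade-off between privacy and utility. Without privacy, the low-noise error is governed by the total Fisher information. With privacy, it also matters how that information is divided among users. Moreover, the best weights for the users and the best shape for the privacy noise depend on the pattern and the user embeddings, which are themselves private.

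We answer the question for well-connected patterns at low noise. Let $H_i$ be the Fisher information that user $i$ holds about the item subspace, let $a$ bound the row norms of the left singular factor, and let $\nu^2$ be the noise variance. Up to logarithmic factors, the optimal squared Frobenius error is $\nu^2$ times

$$
\mathcal R_\epsilon=\mathcal R_0+\sup_{0<s\le 1/a,\ \lambda\ge0}\left\{\operatorname{tr}\Big(s^{-2}I+\sum_{i=1}^m\frac{H_i}{1+\lambda_i}\Big)^{-1}-\epsilon^2s^2\sum_{i=1}^m\lambda_i\right\}.\tag{1.1}
$$

Here $\mathcal R_0$ is the error the users would incur if the item subspace were known. The second term is a Bayesian Cramér–Rao bound in which an adversary may inflate each user's noise variance, at a price set by $\epsilon$.

**Contributions.**

- We prove the lower bound (Theorem 5.3) for every pattern with finite $\mathcal R_0$, when $\epsilon\le1$, $\delta$ is polynomially small and the noise is small. It covers all joint DP mechanisms, including those designed for the given instance.
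- We construct one mechanism that matches it up to logarithms, for almost every matrix and every well-connected pattern (Theorems 5.1 and 5.2). On these instances, hiding which items were rated costs at most a polylogarithmic factor beyond hiding the ratings.
- We show that the total Fisher information and the row and column counts, known up to constants, do not determine the private error even within polylogarithmic factors (Section 6).

The dimensions, rank and privacy parameters are fixed throughout, and all constants are absolute. The noise must lie below an instance-dependent threshold, which we do not quantify. The mechanism calls a non-private least-squares solver, and the number of subproblems it solves is a polynomial of large degree. Its purpose is to identify the optimal error.

Table 1: Recovery guarantees under user-level joint DP.

| Method | Pattern | Restricted to small noise | Matching lower bound |
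|---|---|---|---|
| Private ALS (Chien et al., 2021) | uniformly random | noiseless analysis | no |
| DPLMC (Wang, Zhao and Kolar, 2023) | uniformly random | no | no |
| Theorems 5.2 and 5.3 | any well-connected pattern | yes | for almost every matrix, up to logarithms |

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|$ for the Euclidean norm, and $A^+$ for the pseudoinverse. Row $i$ of $X$, viewed as a column vector, is $X_{i*}$. The letters $c,C$ denote positive absolute constants.

## 2 RELATED WORK

Besides the papers above, the closest private work is that of Krichene et al. (2023). They treat skewed item frequencies by reallocating each user's privacy budget, and prove upper bounds for the multi-task problem that arises when one factor is held fixed. Joint DP can be more powerful than publishing a private model (Aliakbarpour et al., 2024), so a lower bound for the published item embeddings would not suffice for our purpose.

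Without privacy, optimal sample sizes are now known for uniform and designed sampling (Hariri, 2026). For arbitrary fixed patterns, Chen, Xi and Yu (2024) relate the entrywise error in additive and rank-one models to network flows. Unique completability was studied by Pimentel-Alarcón et al. (2016). Our Lemma 3.2 follows their use of generic extra data, and Tanigawa's (2015) principle that redundancy turns local rigidity into global rigidity.

Instance-dependent privacy costs have been obtained for unbiased mean estimation (Nikolov and Tang, 2024) and for regression with identically distributed records (Chen, Li, Rakhlin and Simchi-Levi, 2025). In our problem the users hold different blocks of a fixed design, have nuisance parameters, and receive separate outputs.

Several of our tools have known sources. The lower bound uses the score attack (Cai, Wang and Zhang, 2023). The mechanism uses bounded-influence regression (Krasker and Welsch, 1982), recursive preconditioning (Kamath et al., 2019) and geometrically shrinking noise (Biswas et al., 2020). Ghazi et al. (2023) privatize deletion-stable statistics by examining $m^{O(\log(1/\delta)/\epsilon)}$ subsets. Algorithm 1 replaces that enumeration by a randomized audit on subsamples, with random stopping in the style of Liu and Talwar (2019).

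## 3 PRELIMINARIES

### 3.1 Matrix Completion with a Fixed Pattern

Let $m\ge n>r$. User $i$ holds a set $\Omega_i\subseteq[n]$ and ratings

$$y_i=(X_{i*})_{\Omega_i}+\nu\xi_i,$$

where the $\xi_i$ are independent standard Gaussian vectors. The pattern $\Omega=(\Omega_i)$ is deterministic.

Fix a rank-$r$ matrix with singular value decomposition $X^*=U^*\Sigma V^{*\top}$. Let $u_i=U^*_{i*}$, and let $\max_i\|u_i\|\le a\le1$. Under $\beta$-incoherence one can take $a=\sqrt{\beta r/m}$. Let $V_\perp^*$ be an orthonormal complement of $V^*$, and let $V_i^*$ consist of the rows of $V^*$ indexed by $\Omega_i$.

We assume throughout that every $V_i^*$ has rank $r$. Otherwise row $i$ is not identifiable even when $V^*$ is known.

We compare mechanisms on the neighborhood

$$\mathcal N_\nu=\{X:\operatorname{rank}X=r,\ \|X-X^*\|_F\le\sqrt\nu\}.$$

The criterion is mean squared error after discarding an event of probability at most $m^{-4}$:

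$$\operatorname{risk}(X)=\inf_{\mathbb P(\mathcal E)\ge1-m^{-4}}\mathbb E\big[\|\widehat X-X\|_F^2\,\mathbf 1_{\mathcal E}\big].$$

A lower bound on this risk is also a lower bound on the ordinary mean squared error.

### 3.2 The Benchmark

Put $d=r(n-r)$ and identify $\mathbb R^{(n-r)\times r}$ with $\mathbb R^d$. A perturbation $\theta\in\mathbb R^d$ of the item subspace is visible to user $i$ only through the part that her own embedding cannot absorb:

$$A_i\theta=\Pi_i(V_\perp^*\theta u_i)_{\Omega_i},\qquad \Pi_i=I-V_i^*V_i^{*+}.$$

Set $H_i=A_i^\top A_i$ and $H=\sum_iH_i$. Then $\|A_i\|_2\le\|u_i\|\le a$ and $H\preceq I$. For blocks $B=(B_1,\dots,B_m)$, write $BA=\sum_iB_iA_i$. Define

$$
\rho_\epsilon(s)=\min\big\{s^2\|I-BA\|_F^2+\|B\|_F^2:\ \|B_i\|_F\le\epsilon s\text{ for all }i\big\},\tag{3.1}
$$

$$
\Phi_\epsilon=\sup_{0<s\le1/a}\rho_\epsilon(s),\qquad \mathcal R_0=\sum_i\|V_i^{*+}\|_F^2\ge m,\qquad \mathcal R_\epsilon=\mathcal R_0+\Phi_\epsilon .
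$$

Program (3.1) is convex and strictly feasible. With multipliers $\lambda_i$, the minimum of its Lagrangian is the expression in braces in (1.1), so the two definitions of $\mathcal R_\epsilon$ agree.

For $k\ge1$, the programs $\rho_{\epsilon/k}(s)$ and $\rho_\epsilon(s/k)$ have the same feasible set. Hence

$$\Phi_\epsilon\le\Phi_{\epsilon/k}\le k^2\Phi_\epsilon.\tag{3.2}$$

The *connectivity* of the instance is

$$\gamma=a^{-2}\lambda_{\min}\Big(\sum_i|\Omega_i|^{-1/2}H_i\Big).$$

For the all-ones matrix and $a=m^{-1/2}$, this is the algebraic connectivity of the item graph in which user $i$ contributes a clique on $\Omega_i$ with edge weights $|\Omega_i|^{-3/2}$.

**Definition 3.1.** The matrix $X^*$ is *regular* for $\Omega$ if the following holds for each nonempty $T\subseteq[m]$ such that $\sum_{i\in T\setminus\{j\}}H_i\succ0$ for all $j\in T$. The row space of $X^*$ is the only $r$-dimensional subspace containing, for each $i\in T$, a vector that agrees with $X^*_{i*}$ on $\Omega_i$.

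**Lemma 3.2.** The matrix $UV^\top$ is regular for Lebesgue-almost every $(U,V)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$. Every rank-one matrix without zero entries is regular.

### 3.3 Privacy Notion

Two data sets are $i$-neighbors if they differ only in $(\Omega_i,y_i)$.

**Definition 3.3.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in O)\le e^\epsilon\mathbb P(\mathcal M(D')\in O)+\delta$ for all neighbors $D,D'$ and events $O$. A mechanism with output $\widehat X$ is $(\epsilon,\delta)$-joint DP if, for each $i$, this inequality holds for $i$-neighbors and the rows of $\widehat X$ other than row $i$.

## 4 PROPOSED METHOD

A trusted server publishes item embeddings, and each user then fits her own ratings. The public inputs are $m,n,r,\nu,a$, bounds $0<\underline\sigma\le\sigma_r(X^*)$ and $\bar\sigma\ge\sigma_1(X^*)$, and privacy parameters $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Set

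$$
\kappa=\bar\sigma/\underline\sigma,\quad \Lambda=\frac{m\kappa}{\epsilon\delta},\quad L=\log\Lambda,\quad N=\Big\lceil\frac{C_1L^2}{\epsilon^2}\Big\rceil,\quad q=\frac1N,\quad \eta=\Lambda^{-10},\quad J=\lceil6\log_2\Lambda\rceil,
$$

where $C_1$ is a large absolute constant. If $N>m$, or if any step aborts, all predictions are zero.

### 4.1 Differentially Private Algorithm

We never estimate the optimal shape of the privacy noise. Instead, we solve a version of (3.1) at decreasing scales and add isotropic noise at each scale. Each stage corrects the earlier error in the directions that can be learned at its own scale. The error that remains is comparable to $\Phi_\epsilon$, up to logarithms.

The weights in these programs depend on all users. We will show that deleting one user changes them little, and the following procedure converts such stability into privacy. Let $F(T)$ be a deterministic vector-valued function of the data of the users in $T$. Call $T$ *stable* if $\|F(T)-F(T\setminus\{j\})\|\le\tau$ for every $j\in T$.

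**Algorithm 1: $\operatorname{Audit}(F,\tau)$**

1. Abort with probability $\eta$.
2. Draw a pool $S$ containing each user independently with probability $2q$.
3. With probability $\eta^2$, go to step 5.
4. Draw a uniformly random subset $T\subseteq S$. If it is stable, go to step 3. Otherwise go to step 1.
5. Draw a fresh uniformly random $T\subseteq S$ and return $F(T)+\mathsf N(0,49L\tau^2I)$.

**Algorithm 2: Multiscale private completion**

1. Obtain orthonormal $V,V_\perp$ and $\Gamma\succ0$ from Algorithm 3. Write $V_i$ for the rows of $V$ in $\Omega_i$.
2. For each user, set $c_i=V_i^+y_i$ and
$$z_i=(I-V_iV_i^+)y_i/\nu,\qquad \widehat A_i\theta=(I-V_iV_i^+)(V_\perp\theta\,\Gamma^{-1/2}c_i)_{\Omega_i}.$$
3. Set $\theta_{-J}=0$. For $l=-J,\dots,J$, put $v_l=2^{-l}/a$ and $t_l=\min(v_l,1/a)$, and do the following.
   - For a set $T$, let $(B_i)_{i\in T}$ solve the following program with $t=t_l$:
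$$\min\ t^2\Big\|I-\sum_{i\in T}B_i\widehat A_i\Big\|_F^2+\sum_{i\in T}\|B_i\|_F^2\quad\text{subject to }\|B_i\|_F\le t.\tag{4.1}$$
   - Define $F_l(T)=\sum_{i\in T}B_i(z_i-\widehat A_i\theta_l)$.
   - Let $\theta_{l+1}-\theta_l$ be the average of $N$ independent calls to $\operatorname{Audit}(F_l,20\sqrt L\,v_l)$.
4. Publish $\widehat V=V+\nu V_\perp\theta_{J+1}\Gamma^{-1/2}$. User $i$ predicts $\widehat X_{i*}=\widehat V\widehat V_i^+y_i$.

### 4.2 Initialization

For a set $T$, minimize $\sum_{i\in T}\|(x_i)_{\Omega_i}-y_i\|^2$ over $r$-dimensional subspaces $W$ and vectors $x_i\in W$ with $\|x_i\|\le2\bar\sigma$. Break ties by a fixed measurable rule, and let $F_{\rm LS}(T)$ be the projector onto the minimizing $W$. This is the only non-private completion problem that we solve.

**Algorithm 3: Initialization**

1. Call $\operatorname{Audit}(F_{\rm LS},2m^2\nu/\underline\sigma)$. Let $VV^\top$ be a nearest rank-$r$ orthogonal projector to the result in Frobenius norm, and let $V_\perp$ complete $V$.
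2. Set $c_i=V_i^+y_i$ and $\Gamma=\bar\sigma^2I$. Repeat the following $\lceil2\log_2\kappa\rceil$ times.
   - Let $\bar c_i$ be $\Gamma^{-1/2}c_i$ clipped to norm $a$.
   - Let $Z$ be the symmetric part of an $r\times r$ matrix of independent centered Gaussians with standard deviation $14a^2N\sqrt L$.
   - Replace $\Gamma$ by $\Gamma^{1/2}\big(\sum_i\bar c_i\bar c_i^\top+Z+I/4\big)\Gamma^{1/2}$. Abort if it is not positive definite.

## 5 MAIN RESULTS

### 5.1 Privacy Guarantee

**Theorem 5.1.** Algorithm 2 is $(\epsilon,\delta)$-joint DP for arbitrary patterns and ratings. The expected number of evaluations of $F_{\rm LS}$ and of convex programs (4.1) is polynomial in $m,\kappa,1/\epsilon$ and $1/\delta$.

### 5.2 Utility Guarantee

**Theorem 5.2.** Suppose that the public inputs are valid for $X^*$, that $X^*$ is regular for $\Omega$, and that

$$\gamma\ge CL^3/\epsilon^2.\tag{5.1}$$

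Then, for all sufficiently small $\nu$, Algorithm 2 satisfies

$$\sup_{X\in\mathcal N_\nu}\operatorname{risk}(X)\le C\nu^2\big(\mathcal R_0+L^6\Phi_\epsilon\big).$$

We call an instance satisfying (5.1) *well connected*. The condition does not require the pattern to be random or its degrees to be comparable. The condition number enters only through $L$.

### 5.3 Lower Bound

**Theorem 5.3.** Let $0<\epsilon\le1$ and $\delta\le\epsilon^3d^{-3/2}$. Fix any $X^*$ and $\Omega$ for which every $V_i^*$ has rank $r$. For all sufficiently small $\nu$, every $(\epsilon,\delta)$-joint DP mechanism satisfies

$$\sup_{X\in\mathcal N_\nu}\operatorname{risk}(X)\ge c\nu^2\big(\mathcal R_0+\Phi_\epsilon\big).$$

The mechanism may depend on $X^*$, $\Omega$ and $\nu$, and it need only be private for neighbors having the pattern $\Omega$.

When both theorems apply, Algorithm 2 is within a factor $O(L^6)$ of every mechanism tailored to the instance.

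## 6 EXAMPLES

Two estimates make the benchmark easy to use. If $H\succ0$, and $Q$ is any orthogonal projector of rank $k\ge1$ in $\mathbb R^d$, then

$$
\frac k4\min\Big\{\frac1{a^2},\ \frac{k^2}{4\epsilon^2(\sum_i\|A_iQ\|_F)^2}\Big\}\le\Phi_\epsilon\le\operatorname{tr}H^{-1}+\frac d{\epsilon^2}\max_i\|H^{-1}A_i^\top\|_F^2.\tag{6.1}
$$

For the upper bound, use $B_i=H^{-1}A_i^\top$ when it is feasible and $B=0$ otherwise. For the lower bound, let $s^2$ be the displayed minimum. Every feasible $B$ has $\langle Q,I-BA\rangle\ge k-\epsilon s\sum_i\|A_iQ\|_F\ge k/2$, so $\|I-BA\|_F^2\ge k/4$.

**Uniform sampling.** Let $X^*$ be $\beta$-incoherent on both sides with $r\le n/2$. Reveal each entry with probability $p\ge C\beta r\log m/n$. With high probability, $|\Omega_i|\le2np$ for all $i$, and Lemma E.4 places the eigenvalues of $H$ and of each $V_i^{*\top}V_i^*$ in $[p/2,3p/2]$.

Condition (5.1) then holds when $m\ge C\beta rL^3\sqrt{n/p}/\epsilon^2$. In that range, (6.1) with $Q=I$ gives

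$$c\Big(\frac{mr}p+\frac{r^2n^2}{mp\epsilon^2}\Big)\le\mathcal R_\epsilon\le C\Big(\frac{mr}p+\frac{\beta r^2n^2}{mp\epsilon^2}\Big).$$

**Equal information, different private error.** Let $X^*$ be the all-ones matrix, with $n=2K$, $m=hK$ and $\sqrt n\le h\le n$. Take $a=m^{-1/2}$ and $\epsilon=1$. Everyone rates the first $K$ items. Divide the users into $h$ groups of size $K$, and consider two patterns.

- *Spread:* in each group, user $j$ also rates item $K+j$.
- *Concentrated:* in each group, one user rates all the remaining items.

The column counts are identical, and the row counts agree within a factor of two. Both patterns have $\mathcal R_0\le2m$.

Identify $\mathbb R^d$ with the zero-sum vectors in $\mathbb R^n$. Let $I-Q$ project onto those supported on the first $K$ items, so that $Q$ has rank $K$. The concentrated pattern has

$$mH=hK(I-Q)+hQ.$$

In the spread pattern, the last $Q$ is replaced by $\sum_jw_jw_j^\top$, where $w_j=\sqrt{K/(K+1)}\,(e_{K+j}-\mathbf 1_{[K]}/K)$. The Gram matrix of these vectors shows that this sum lies between $Q/2$ and $2Q$. The two information matrices therefore agree within a factor of two, and both patterns have $\gamma\ge h/(2\sqrt n)$.

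For the spread pattern, $\operatorname{tr}H^{-1}\le3mK/h$ and $\|H^{-1}A_i^\top\|_F^2\le5m/h^2$. For the concentrated pattern, $\sum_i\|A_iQ\|_F=h\sqrt{K/m}$. By (6.1),

$$\mathcal R_1(\text{spread})\le Cmn/h,\qquad\mathcal R_1(\text{concentrated})\ge c\,mn^2/h^2.$$

Take $n$ large, $h=\lceil C\sqrt n\log^3n\rceil$, $\kappa=1$ and $\delta=m^{-2}$. Theorems 5.2 and 5.3 apply, and the optimal private errors differ by a factor of at least $\sqrt n/\operatorname{polylog}n$.

## 7 CONCLUSION AND FUTURE WORK

At low noise, (1.1) determines the error of jointly private matrix completion up to logarithms on regular, well-connected instances. One mechanism attains it on all of them while protecting the pattern.

We do not have an explicit noise threshold, and we do not characterize the error when (5.1) fails. We also do not know whether $\epsilon^{-2}$ in (5.1) can be replaced by $\epsilon^{-1}$. A practical algorithm with the same guarantee remains open.

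## References

M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, and J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374, 2024.

S. Biswas, Y. Dong, G. Kamath, and J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv preprint, 2023.

E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv preprint, 2025.

Y. Chen, X. Xi, and C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980, 2024.

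S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta, and L. Zhang. Private alternating least squares. *ICML*, 2021.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. On user-level private convex optimization. *ICML*, 2023.

E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

P. Jain, O. Thakkar, and A. Thakurta. Differentially private matrix completion revisited. *ICML*, 2018.

G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. *ITCS*, 2014.

W. S. Krasker and R. E. Welsch. Efficient bounded-influence regression estimation. *JASA*, 1982.

W. Krichene, P. Jain, S. Song, M. Sundararajan, A. Thakurta, and L. Zhang. Multi-task differential privacy under distribution skew. *ICML*, 2023.

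J. Liu and K. Talwar. Private selection from private candidates. *STOC*, 2019.

A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

D. Pimentel-Alarcón, N. Boston, and R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.*, 2016.

S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B*, 2015.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

L. Wang, B. Zhao, and M. Kolar. Differentially private matrix completion through low-rank matrix factorization. *AISTATS*, 2023.

## A Proof of Theorem 5.1

We may assume $N\le m$. In particular, $m\ge C_1L^2$ is large and $q\le1/20$.

**Lemma A.1.** For every $F$ and $\tau>0$, Algorithm 1 is $(16q,\eta)$-DP and evaluates $F$ an expected $O(m\eta^{-3})$ times.

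*Proof.* Let $\pi(S)$ be the probability that a uniform subset of $S$ is unstable. A pool $S$ reaches step 5 with probability

$$\alpha(S)=\frac{\eta^2}{\eta^2+(1-\eta^2)\pi(S)}.$$

For $j\notin S$, write $S+j=S\cup\{j\}$. A uniform subset of $S+j$ omits $j$ with probability $1/2$, so $\pi(S+j)\ge\pi(S)/2$. Thus

$$\alpha(S+j)\le2\alpha(S),\qquad\alpha(S)\pi(S)\le2\eta^2.\tag{A.1}$$

Let $\mu_S$ be the output law of step 5. If $T$ is a uniform subset of $S+j$, then $T\setminus\{j\}$ is a uniform subset of $S$. When $T$ is stable, Lemma E.1 shows that the Gaussians centered at $F(T)$ and $F(T\setminus\{j\})$ are $(1,\eta^2)$-indistinguishable. Hence $\mu_{S+j}(O)\le e\mu_S(O)+\eta^2+\pi(S+j)$, and

$$\alpha(S+j)\mu_{S+j}(O)\le2e\,\alpha(S)\mu_S(O)+3\eta^2.\tag{A.2}$$

The output law on a data set $D$ is the normalization of the measure

$$\mathsf Q_D=\eta\,\delta_{\rm abort}+(1-\eta)\,\mathbb E_S[\alpha(S)\mu_S],$$

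whose mass $|\mathsf Q_D|$ is at least $\eta$. Let $\mathsf Q_0$ be this measure with user $j$ removed. Conditioning on whether the pool contains $j$, and using (A.1) and (A.2), gives

$$(1-2q)\mathsf Q_0(O)\le\mathsf Q_D(O)\le(1+9q)\mathsf Q_0(O)+6q\eta^2,\qquad|\mathsf Q_D|\le(1+2q)|\mathsf Q_0|.$$

The measure $\mathsf Q_0$ is the same for a $j$-neighbor $D'$. Therefore

$$\mathbb P_D(O)\le\frac{(1+9q)(1+2q)}{(1-2q)^2}\mathbb P_{D'}(O)+6q\eta\le e^{16q}\mathbb P_{D'}(O)+\eta.$$

In expectation there are at most $\eta^{-1}$ pools and at most $\eta^{-2}$ audits per pool. Each audit uses at most $m+1$ evaluations. ∎

The sum $\sum_i\bar c_i\bar c_i^\top$ has Frobenius sensitivity at most $2a^2$, so each update of $\Gamma$ is $(q,\eta)$-DP. Given the earlier releases, $F_l(T)$ depends only on the users in $T$.

The server thus makes $k\le CNL\le m^3$ releases, each $(16q,\eta)$-DP. By Lemma E.1, their composition is $(CL/\sqrt N,\ k\eta+\delta/2)$-DP. For large $C_1$ this implies $(\epsilon,\delta)$-DP. Each prediction depends only on $\widehat V$ and that user's own data, which gives joint DP. The count of subproblems follows from Lemma A.1. ∎

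## B Proof of Theorem 5.2

We first record three properties of program (4.1).

**Lemma B.1.** Consider any design in which $A_i$ has $|\Omega_i|$ rows and $\|A_i\|_2\le a$. For $0<t\le1/a$, let $B$ solve (4.1) for this design on $T$, padded with zero blocks. Put $E=I-BA$.

1. We have $0\preceq E\preceq I$ and $\|B\|_2\le t/2$. If $t=1/a$ and $\sum_{i\in T}|\Omega_i|^{-1/2}H_i\succeq3a^2I$, then $\|E\|_2\le1/4$.
2. If $B',E'$ correspond to $T\setminus\{j\}$, then $\|E-E'\|_F\le at$ and $\|B-B'\|_F\le\sqrt2\,t$.
3. If $T$ contains each user independently with probability $q$, then $\mathbb E\,t^2\|E\|_F^2\le(2/q)\,\rho_{\sqrt q}(t\sqrt q)$.

*Proof.* (1) The optimality conditions give $B_i=t^2w_iEA_i^\top$ with $0<w_i\le1$, where $w_i<1$ only if $\|B_i\|_F=t$. Consequently

$$E=\Big(I+t^2\sum_{i\in T}w_iH_i\Big)^{-1},\qquad BB^\top\preceq t^2(E-E^2)\preceq\frac{t^2}4I.$$

If $w_i<1$, then $t\le t^2w_ia\sqrt{|\Omega_i|}$. For $t=1/a$, this gives $t^2w_i\ge a^{-2}|\Omega_i|^{-1/2}$, which also holds when $w_i=1$. The bound on $\|E\|_2$ follows.

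(2) Let $\mathcal K$ be the closed convex set of tuples $\big(t\sum_iD_iA_i,(D_i)_i\big)$, where $i$ ranges over $T\setminus\{j\}$ and $\|D_i\|_F\le t$. The solution $B'$ corresponds to the projection of $(tI,0)$ onto $\mathcal K$. The blocks $(B_i)_{i\ne j}$ correspond to the projection of $(tI-tB_jA_j,0)$. The identity minus a convex projection is nonexpansive, so

$$t^2\|E-E'\|_F^2+\sum_{i\ne j}\|B_i-B_i'\|_F^2\le t^2\|B_jA_j\|_F^2\le a^2t^4.$$

Both claims follow from $\|B_j\|_F\le t$ and $at\le1$.

(3) Let $B^*$ attain $\rho_{\sqrt q}(t\sqrt q)$, so that $\|B_i^*\|_F\le qt$. The blocks $\mathbf 1_{i\in T}B_i^*/q$ are feasible in (4.1). By independence, their expected objective is at most

$$t^2\|I-B^*A\|_F^2+\frac{t^2a^2+1}q\|B^*\|_F^2\le\frac2q\rho_{\sqrt q}(t\sqrt q).\qquad∎$$

It suffices to bound $\limsup\nu^{-2}\operatorname{risk}(X_\nu)$ along an arbitrary sequence $\nu\to0$ with $X=X_\nu\in\mathcal N_\nu$. Use the same $\xi$, coins and standard Gaussian variables for every $\nu$. Limits below are pointwise on this probability space.

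Condition (5.1) ensures $\gamma\ge400NL$. Since $H\preceq I$, $|\Omega_i|\ge r$ and $a^2\ge r/m$, we also have

$$\gamma\le\frac1{a^2\sqrt r}\le m.\tag{B.1}$$

Thus $N\le m$, and $m\ge C_1L^2$ is large.

**Step 1: The random sets.** For each call to Audit, draw in advance its first pool, the audit sets preceding the first success of the coin in step 3, and an output set. Each audit or output set is marginally a Bernoulli($q$) sample. Their expected total number is at most $m^3\Lambda^{20}$.

Define the *ideal run* to use these output sets and ignore the audits. The actual run agrees with it if nothing aborts and all these audit sets are stable.

Call $T$ *rich* if $\sum_{i\in T}|\Omega_i|^{-1/2}H_i\succeq9a^2I$. By Lemma E.2, a Bernoulli($q$) sample fails to be rich with probability at most $de^{-q\gamma/8}\le\Lambda^{-30}$.

Let $\mathcal E_1$ be the event that:

- no call aborts at its first coin;
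- all audit and output sets drawn above are rich;
- in each stage, every user lies in at most $16L$ of the $N$ output sets;
- every matrix $Z$ in Algorithm 3 has $\|Z\|_2\le1/4$.

The count in the third item is binomial with mean one, and exceeds $16L$ with probability at most $e^{-16L}$. For the fourth item, Lemma E.3 and (B.1) give $\|Z\|_2\le98a^2\sqrt r\,NL\le1/4$, except with probability $e^{-12L}$.

Let $\mathcal E_2$ be the event that $\xi$ and the standard Gaussian matrix in the first call both have Euclidean norm at most $2m$. A union bound gives $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge1-m^{-6}$. Steps 2 and 3 work on this event.

**Step 2: The initial subspace.** Let $T$ be a rich set, possibly with one user removed. Even after another deletion, $\sum H_i\succeq a^2I$ over the remaining users.

Every subsequential limit of the least-squares minimizers on $T$ fits the noiseless ratings of $X^*$ exactly. By compactness and regularity, the fitted subspace converges to the row space of $X^*$. Since each $V_i^*$ is injective, the fitted vectors $x_i$ converge to $X_{i*}^*$.

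Choose orthonormal bases $V_X\to V^*$ and $V_{X,\perp}\to V_\perp^*$ for the row space of $X$ and its complement. Write the fitted subspace as the span of $V_X+V_{X,\perp}\vartheta\Sigma^{-1}$. Projecting $(x_i-X_{i*})_{\Omega_i}$ off the range of $(V_X)_{\Omega_i}$ gives $A_i\vartheta+o(\|\vartheta\|)$.

The true rows are feasible, so $\sum_{i\in T}\|(x_i-X_{i*})_{\Omega_i}\|^2\le4\nu^2\|\xi\|^2$. Hence $\|\vartheta\|\le(4+o(1))m\nu/a$, and eventually

$$\|F_{\rm LS}(T)-V_XV_X^\top\|_F\le\sqrt2\,\|\vartheta\|/\underline\sigma\le m^2\nu/\underline\sigma.$$

All audits in the first call therefore pass. After adding its noise and rounding to a projector,

$$\|VV^\top-V_XV_X^\top\|_F\le m^4\nu/\underline\sigma.\tag{B.2}$$

The later steps are equivariant under orthogonal changes of the bases $V,V_\perp$, and their noises are orthogonally invariant. We may thus choose $V\to V^*$ and $V_\perp\to V_\perp^*$ without changing the law of $\widehat X$.

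**Step 3: The limiting linear model.** We have $c_i\to\Sigma u_i$. In the limit, no clipping occurs while $\Gamma\succeq\Sigma^2$, and each update satisfies

$$\Sigma^2\preceq\Gamma_{\rm new}\preceq\Sigma^2+\Gamma/2.$$

The final $\Gamma$ therefore converges to a matrix $\Gamma_\infty$ with $\Sigma^2\preceq\Gamma_\infty\preceq3\Sigma^2$. This limit depends only on the matrices $Z$.

Put $\tilde u_i=\Gamma_\infty^{-1/2}\Sigma u_i$, and let $M$ be the linear map $\theta\mapsto\theta\,\Gamma_\infty^{-1/2}\Sigma$. Then

$$\widehat A_i\to\widetilde A_i=A_iM,\qquad\|M\|_2\le1,\qquad\|M^{-1}\|_2\le\sqrt3.$$

Define $\theta^*$ so that $V+\nu V_\perp\theta^*\Gamma^{-1/2}$ spans the row space of $X$. By (B.2), eventually $\|\theta^*\|\le\Lambda^5$. The identity

$$X_{i*}=(V+\nu V_\perp\theta^*\Gamma^{-1/2})V^\top X_{i*}$$

gives $z_i=\widetilde A_i\theta^*+\Pi_i\xi_i+o(1)$.

Program (4.1) is strongly convex on a fixed compact set, so its minimizer is continuous in the design. From now on, $B$ and $E$ refer to the limiting design $\widetilde A$. These blocks satisfy $B_i\Pi_i=B_i$.

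Let $\bar B_l,\bar E_l$ be the averages over the output sets of stage $l$. Let $\zeta_l\sim\mathsf N(0,140^2L^2qv_l^2I)$ be the averaged privacy noise. In the ideal run, $\theta_l-\theta^*=k_l+g_l+o(1)$, where

$$
k_{-J}=-\theta^*,\quad k_{l+1}=\bar E_lk_l,\qquad g_{-J}=0,\quad g_{l+1}=\bar E_lg_l+\bar B_l\xi+\zeta_l.\tag{B.3}
$$

**Step 4: The remaining audits pass.** Condition only on the coins, the sets and the matrices $Z$, and suppose that $\mathcal E_1$ holds. Then $\xi$ and the $g_l$ are jointly centered Gaussian.

For a random vector $x$, write $[x]=\|\mathbb Exx^\top\|_2^{1/2}$. This is a seminorm, and $\|Dx\|_{L^2}\le\|D\|_F[x]$ for every fixed matrix $D$.

Each user lies in at most $16L$ output sets of a stage. Cauchy–Schwarz and Lemma B.1(1) give

$$\|\bar B_l\|_2^2\le\frac{16L}{N^2}\cdot N\cdot\frac{t_l^2}4=4Lqt_l^2.$$

Consequently

$$[\bar B_l\xi+\zeta_l]\le bv_l,\qquad b:=142L\sqrt q\le1/20.\tag{B.4}$$

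We always have $\|\bar E_l\|_2\le1$. For $l\le0$, richness and Lemma B.1(1) give $\|\bar E_l\|_2\le1/4$. Induction in (B.3) now yields

$$[g_l]\le4bv_l\quad(l\le0),\qquad[g_l]\le6b/a\quad(l\ge0).\tag{B.5}$$

On $\mathcal E_2$, the bounds $\|\theta^*\|\le\Lambda^5$ and $2^J\ge\Lambda^6$ also give $\|k_l\|\le\max(2^{-l},1)/\Lambda$.

For an audit set $T$ and $j\in T$,

$$F_l(T)-F_l(T\setminus\{j\})=\big\{(B-B')\xi+(E-E')g_l\big\}+(E-E')k_l+o(1).$$

Use Lemma B.1(2), (B.5) and the identity $at_l\max(v_l,1/a)=v_l$. The Gaussian vector in braces has $L^2$ norm at most $(\sqrt2+6b)v_l\le2v_l$, and the next term has norm at most $v_l$.

By Lemma E.3, the Gaussian vector exceeds $18\sqrt L\,v_l$ in norm with probability at most $\Lambda^{-30}$. The expected number of pairs $(T,j)$ is at most $\Lambda^{24}$. There is therefore an event $\mathcal E_0\subseteq\mathcal E_1\cap\mathcal E_2$, independent of $\nu$ and of probability at least $1-2m^{-6}$, on which the actual and ideal runs eventually agree.

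**Step 5: The subspace error.** Unroll (B.3) from $l=0$. For each noise term, bound the first subsequent factor $\bar E_l$ in Frobenius norm and the later factors in operator norm. Conditionally as in Step 4,

$$\|g_{J+1}\|_{L^2}\le4b\sum_{l=0}^Jt_l\|\bar E_l\|_F+b\sqrt d\,v_J.$$

The last term is at most one.

Let $\tilde\rho$ denote (3.1) for the design $\widetilde A$. Replacing $B$ by $M^{-1}B$ shows that $\tilde\rho_{\sqrt q}(s)\le3\rho_{\sqrt{q/3}}(s)$. By (3.2), this is at most $9\epsilon^2N\Phi_\epsilon$ for $s\le1/a$.

The sets are independent of $\Gamma_\infty$. Averaging over them, Lemma B.1(3) and convexity give $\mathbb E\,t_l^2\|\bar E_l\|_F^2\le18\epsilon^2N^2\Phi_\epsilon$. Hence

$$\mathbb E\big[\|g_{J+1}\|^2\mathbf 1_{\mathcal E_1}\big]\le Cb^2J^2\epsilon^2N^2\Phi_\epsilon+2\le CL^6\Phi_\epsilon+2.\tag{B.6}$$

**Step 6: The predictions.** Put $h_i=V_\perp^*(g_{J+1}+k_{J+1})\tilde u_i$. Substituting $y_i$ into the final least-squares fit gives

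$$\frac{\widehat X_{i*}-X_{i*}}\nu=h_i+V^*V_i^{*+}\big(\xi_i-(h_i)_{\Omega_i}\big)+o(1).$$

We have $\sum_i\tilde u_i\tilde u_i^\top\preceq I$ and $\|\tilde u_i\|\le a$. The terms containing $k_{J+1}$ thus have total Frobenius norm at most $(1+\sqrt{\mathcal R_0})/\Lambda$.

Let $Y$ be the Frobenius norm of the terms containing $g_{J+1}$ or $\xi$. It does not depend on $\nu$. By (B.5), $[g_{J+1}\tilde u_i]\le6b\le1$. Together with (B.6), this yields

$$\mathbb E[Y^2\mathbf 1_{\mathcal E_1}]\le CL^6\Phi_\epsilon+2+4\mathcal R_0.$$

On $\mathcal E_0$, eventually $\|\widehat X-X\|_F/\nu\le Y+\sqrt{\mathcal R_0}$. The intersection of $\mathcal E_0$ with this inequality has probability greater than $1-m^{-4}$ for small $\nu$. Using that event in the definition of risk proves the theorem. ∎

## C Proof of Theorem 5.3

We begin with a jointly private Bayesian Cramér–Rao inequality for the linear model.

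**Lemma C.1.** Let $0<s\le1/a$, $\theta\sim\mathsf N(0,s^2I_d)$ and $z_i=A_i\theta+\xi_i$. Let $T_1,\dots,T_m\in\mathbb R^{n-r}$ be bounded outputs of an $(\epsilon,\delta)$-joint DP mechanism on $z$, with $\epsilon,\delta$ as in Theorem 5.3. Then

$$R:=\sum_i\mathbb E\|T_i-\theta u_i\|^2\ge\rho_{11\epsilon}(s)/8.$$

*Proof.* We construct a feasible point of (3.1) from the mechanism. Put $e_i=T_i-\theta u_i$, $f_i=e_iu_i^\top\in\mathbb R^d$ and $f=\sum_if_i$. Since $\sum_iu_iu_i^\top=I$,

$$f=\sum_iT_iu_i^\top-\theta,\qquad\mathbb E\|f\|^2\le R.$$

*The linear part.* Define $\bar B_i=\mathbb E[f\xi_i^\top]$. The Gaussian vector $\theta/s^2-\sum_iA_i^\top\xi_i$ is uncorrelated with $z$, and hence independent of the outputs. It follows that $\mathbb E[f\theta^\top]=s^2(\bar BA-I)$. Bessel's inequality for the coordinates of $(\theta/s,\xi)$ gives

$$s^2\|I-\bar BA\|_F^2+\|\bar B\|_F^2\le R.$$

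*Removing each user's own output.* Let $C_i=\mathbb E[e_i\xi_i^\top]$ and $O_i=\mathbb E[f_i\xi_i^\top]$, so that $O_ix=(C_ix)u_i^\top$. Bessel's inequality gives $\sum_i\|C_i\|_F^2\le R$. Therefore

$$\|O\|_F^2\le a^2R,\qquad\|OA\|_F^2\le\sum_i\|C_iA_i\|_F^2\le a^2R.$$

As $sa\le1$ and $a\le1$, the blocks $B_i'=\bar B_i-O_i$ have objective value at most $6R$ in (3.1).

*Removing directions of large error.* Let $W=\mathbb E[ff^\top]+\sum_i\mathbb E[f_if_i^\top]$, so that $\operatorname{tr}W\le2R$. Let $P$ project onto the eigenspaces of $W$ with eigenvalues at most $s^2$, and put $B=PB'$. Its objective value is at most

$$s^2\operatorname{rank}(I-P)+6R\le8R.$$

*Feasibility.* Fix $i$, and put $h=P(f-f_i)$. Then $\mathbb E[hh^\top]\preceq2s^2I$. Moreover, $h$ depends only on $\theta$ and the outputs to users other than $i$.

Define $h'$ by rerunning the mechanism with an independent copy of $\xi_i$. Let $Z=\langle h,B_i\xi_i\rangle$ and $Z'=\langle h',B_i\xi_i\rangle$. Conditioning on $\theta$ and all the observation noise shows that $Z$ and $Z'$ are $(\epsilon,\delta)$-indistinguishable. Also,

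$$\mathbb EZ=\|B_i\|_F^2,\qquad\mathbb EZ'=0,\qquad\mathbb EZ'^2\le2s^2\|B_i\|_F^2.$$

By Hölder's inequality and $\|B_i\xi_i\|_{L^6}\le15^{1/6}\|B_i\|_F$, both variables have $L^{3/2}$ norm at most $D=2.3\sqrt d\,s\|B_i\|_F$.

Integrate the privacy inequalities for the positive and negative tails up to a level $t$, and use this moment bound beyond $t$. We obtain

$$\mathbb EZ\le\sinh(\epsilon)\,\mathbb E|Z'|+2\delta t+2D^{3/2}t^{-1/2}.$$

We may assume $B_i\ne0$ and $\delta=\epsilon^3d^{-3/2}$. Taking $t=D\delta^{-2/3}$ gives $\|B_i\|_F^2\le11\epsilon s\|B_i\|_F$. Thus $B$ is feasible for $\rho_{11\epsilon}(s)$. ∎

Now fix a mechanism and let $\bar R=\nu^{-2}\sup_{X\in\mathcal N_\nu}\operatorname{risk}(X)$. For $X\in\mathcal N_\nu$ and $b>0$,

$$\mathbb E\min\{\|\widehat X-X\|_F^2/\nu^2,\ b\}\le\bar R+bm^{-4}.\tag{C.1}$$

We use two priors. Each gives $\mathcal N_\nu$ probability $1-o(1)$, and all $o(1)$ terms below are uniform over mechanisms.

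**The user embeddings.** Let $X_{i*}=X_{i*}^*+\nu V^*w_i$, with independent $w_i\sim\mathsf N(0,(V_i^{*\top}V_i^*)^{-1})$. The posterior covariance of $w$ is half its prior covariance. A centered Gaussian $g$ with that covariance has $\mathbb E\|g\|^2=\mathcal R_0/2$ and $\mathbb E\|g\|^4\le3\mathcal R_0^2/4$.

Anderson's inequality and $\min(x,b)\ge x-x^2/(4b)$ show that the Bayes value of the left side of (C.1), for $b=\mathcal R_0$, is at least $5\mathcal R_0/16$. Since $m\ge2$, for small $\nu$ we get

$$\bar R\ge\mathcal R_0/5\ge m/5.\tag{C.2}$$

**The item subspace.** Choose $s\le1/a$ with $\rho_{11\epsilon}(s)\ge\Phi_{11\epsilon}/2$. Draw $\theta\sim\mathsf N(0,s^2I)$ and set

$$X_{i*}=\big(V^*+\nu V_\perp^*\theta\Sigma^{-1}\big)\big(\Sigma u_i-\nu V_i^{*+}(V_\perp^*\theta u_i)_{\Omega_i}\big).$$

This matrix has rank at most $r$. With instance-dependent constants in the remainders,

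$$\frac{y_i-(X_{i*}^*)_{\Omega_i}}\nu=A_i\theta+\xi_i+O(\nu\|\theta\|^2),\qquad\frac{V_\perp^{*\top}X_{i*}}\nu=\theta u_i+O(\nu\|\theta\|^2).$$

The joint law of $\theta$ and the rescaled data therefore converges in total variation to that of Lemma C.1.

Let $\operatorname{clip}$ be the projection onto the ball of radius $m$. The outputs $T_i=\operatorname{clip}(V_\perp^{*\top}\widehat X_{i*}/\nu)$ are joint DP, and $\sum_i\|T_i-\operatorname{clip}(\theta u_i)\|^2\le4m^3$. By nonexpansiveness of clipping and (C.1), the expectation of this sum in the linear model is at most $\bar R+4/m+o(1)$.

The vector $\theta u_i$ has covariance at most $I$ and expected norm at most $\sqrt n\le m$. The Gaussian Poincaré inequality gives $\mathbb E\|\theta u_i-\operatorname{clip}(\theta u_i)\|^2\le1$. Hence $R\le2\bar R+5m$ for small $\nu$.

Lemma C.1, (3.2) and (C.2) now give

$$\Phi_\epsilon\le121\,\Phi_{11\epsilon}\le CR\le C'\bar R.$$

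Together with (C.2), this proves the theorem. ∎

## D Proof of Lemma 3.2

Write $W^*$ for the row space of $X^*$, and $W_{\Omega_j}$ for the coordinate restriction of a subspace $W$. Let $T$ be as in Definition 3.1, and let $W$ be consistent with its ratings.

It suffices to show that $W_{\Omega_j}=W^*_{\Omega_j}$ for all $j\in T$. Indeed, for $w\in W$, the matrix $\theta=V_\perp^{*\top}we_1^\top$ then satisfies $A_j\theta=0$ for every $j\in T$. This forces $\theta=0$, so $w\in W^*$. For a rank-one matrix without zero entries, equality of the restrictions is immediate.

For general rank, fix a set $T$ that satisfies the hypothesis of Definition 3.1 for at least one matrix, and fix $j\in T$. Consider the connected semialgebraic analytic manifold

$$\mathcal V=\{(W,(x_i)_{i\in T\setminus\{j\}}):\dim W=r,\ x_i\in W\},$$

and the map $\phi$ that records the entries $(x_i)_{\Omega_i}$.

At the given matrix, a tangent vector has $\dot x_i=V_\perp^*\theta u_i+V^*w_i$, where $\theta$ determines the motion of $W$. If $d\phi$ annihilates it, then $A_i\theta=0$ for all $i\in T\setminus\{j\}$. Thus $\theta=0$, and then every $w_i=0$. So $\phi$ is an immersion somewhere.

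By analyticity, the set $\mathcal Z$ where $\phi$ is not an immersion has dimension less than $\dim\mathcal V$. Semialgebraic maps do not increase dimension, those with finite fibers preserve it, and discrete semialgebraic sets are finite (Bochnak et al., 1998). The restriction of $\phi$ to $\mathcal V\setminus\mathcal Z$ has discrete, hence finite, fibers. It follows that $\phi^{-1}(\phi(\mathcal Z))$ has dimension less than $\dim\mathcal V$. Almost every point of $\mathcal V$ therefore lies in a finite fiber of $\phi$.

For such a point, only finitely many subspaces $W$ fit the users in $T\setminus\{j\}$, and this list does not depend on row $j$. If $W_{\Omega_j}$ does not contain $W^*_{\Omega_j}$, then almost every choice of $X_{j*}^*\in W^*$ is inconsistent with $W$. If it does, the two restrictions are equal, because $\dim W^*_{\Omega_j}=r$. Fubini's theorem and a finite union over $T$ and $j$ finish the proof. ∎

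## E Auxiliary Lemmas

**Lemma E.1** (Dwork and Roth, 2014, Theorems 3.20 and A.1). For $\epsilon_0<1$, two isotropic Gaussians with means at distance at most $\Delta$ and common standard deviation greater than $\Delta\sqrt{2\log(1.25/\delta_0)}/\epsilon_0$ are $(\epsilon_0,\delta_0)$-indistinguishable. For every $\delta'>0$, an adaptive composition of $k$ mechanisms, each $(\epsilon_0,\delta_0)$-DP, is

$$\big(\epsilon_0\sqrt{2k\log(1/\delta')}+k\epsilon_0(e^{\epsilon_0}-1),\ k\delta_0+\delta'\big)\text{-DP}.$$

**Lemma E.2** (Tropp, 2012). Let $Y_i$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq RI$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EY_i)$. Then $\mathbb P(\lambda_{\min}(\sum_iY_i)\le\mu/2)\le de^{-\mu/(8R)}$.

**Lemma E.3** (standard Gaussian inequalities). Let $g$ be a centered Gaussian vector, and let $G$ be an $r\times r$ standard Gaussian matrix.

- Each of the events $\|g\|>(1+u)\|g\|_{L^2}$ and $\|G\|_2>2\sqrt r+u$ has probability at most $e^{-u^2/2}$.
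- If $g$ has covariance at most $I$, then $\operatorname{Var}\|g\|\le1$ and $\mathbb P(\|g\|>\mathbb E\|g\|+u)\le e^{-u^2/2}$.
- (Anderson) For every fixed $x$ and $t$, $\mathbb P(\|g+x\|\le t)\le\mathbb P(\|g\|\le t)$.

**Lemma E.4** (Candès and Recht, 2009, Theorem 4.1). Suppose that the squared row norms of $U^*$ and $V^*$ are at most $\beta r/m$ and $\beta r/n$. If entries are sampled independently with probability $p\ge C\beta r\log m/n$, then with probability $1-O(m^{-2})$ every matrix $D=U^*D_1^\top+D_2V^{*\top}$ satisfies

$$\frac p2\|D\|_F^2\le\sum_i\|(D_{i*})_{\Omega_i}\|^2\le\frac{3p}2\|D\|_F^2.$$
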